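# The price of linear cuts in Benders decomposition for multistage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaled cuts make Benders decomposition converge for multistage stochastic mixed-integer programs (SMIPs) with general state variables, although all cuts are linear. We determine what this linearity costs. We study algorithms that cut and branch on linear inequalities in the state and cost variables, where each step uses the last-stage integrality restrictions of a bounded number of scenarios. The inequalities may involve the entire scenario tree and may be selected in any way. For $T$ stages, states in $\{0,\dots,N\}^d$, and a suitable fixed scenario tree, $\Theta(N^{d(T-1)})$ steps are necessary and sufficient in the worst case, whereas $O(N^d)$ non-convex cuts suffice. Sharing cuts between nodes does not remove the exponential dependence on $T$. For an inventory problem with five stock levels per site, a cutting plane algorithm that treats one scenario at a time needs $1.23^{T-1}-1$ shared cuts to obtain any positive lower bound. For scalar states, adding $\kappa\le\log_2N$ binary variables per node in the best possible way changes the worst case on a suitable fixed tree to $\Theta((N/2^\kappa)^{T-1})$. The proofs rest on a lower bound for partitions of a grid into convex sets, which we derive from sumset inequalities.

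## 1 Introduction

We study multistage SMIPs on a scenario tree with $T$ stages, node set $\mathcal N$, root $1$, and leaf set $\mathcal L$. A node $n$ lies in stage $t_n$, is reached with probability $p_n$, and has parent $a(n)$ and children $C(n)$. We identify each scenario with its leaf. At node $n$ a state $x_n\in X_n$ is selected, and the problem is

$$\eta^*=\min\Big\{\sum_{n\in\mathcal N}p_nf_n(x_{a(n)},x_n):\ x_n\in X_n\ \ \forall n\in\mathcal N\Big\},\tag{1}$$

where $a(1)=0$ and $X_0=\{x_0\}$. The stage costs are mixed-integer value functions,

$$f_n(x_{a(n)},x_n)=\min_{y_n\in Y_n}\big\{c_n^\top x_n+\bar c_n^\top y_n:\ T_nx_{a(n)}+W_nx_n+V_ny_n\ge h_n\big\},$$

with value $+\infty$ in case of infeasibility. We call $y_n$ the local variables. They may be absent, in which case every decision is a state variable. The value functions and expected cost to-go functions are

$$v_n(x_{a(n)})=\min_{x_n\in X_n}f_n(x_{a(n)},x_n)+Q_n(x_n),\qquad Q_n(x_n)=\sum_{m\in C(n)}\frac{p_m}{p_n}v_m(x_n).$$

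Nested Benders decomposition [6] and stochastic dual dynamic programming (SDDP) [22] approximate $Q_n$ by linear cuts. For convex, stagewise independent problems of fixed state dimension, suitable variants need a number of iterations polynomial in $T$ [19, 21, 26]. With integer variables, linear cuts remain tight if the states are binary, which is the basis of the SDDiP algorithm [27]. General states are usually binarized, or else handled by non-convex cuts [1, 2, 10, 13, 23, 26]. Both remedies add integer variables to the subproblems.

Romeijnders and van der Laan [24] found a third approach. Extending their two-stage scaled cuts [25], they let the cuts at node $n$ depend on the decisions and cost to-go variables of all ancestors of $n$. The first-stage approximation then converges to the convex envelope of $Q_1$. All approximations stay convex polyhedral, and no integer variables are added. They leave open which cuts to generate and in which order to visit the nodes, and they suggest embedding the cuts in branch-and-bound.

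Behind these questions lies a more basic one: can any algorithm built on linear cuts match the guarantees of binarization and non-convex cuts? We show that it cannot if it decomposes the problem by scenario. In the worst case, the best such algorithm does as much work as enumerating all histories of states.

To cover all cut selections, node orders and branching rules at once, we bound the size of the proof that an algorithm leaves behind. We call this proof a *linear certificate*. Each of its steps adds a linear cut, branches on linear inequalities, or prunes a region. The inequalities may involve the state and cost variables of all nodes. A step may use the exact constraints of all non-leaf nodes, the convex hulls of the constraints of the individual leaves, and the exact constraints of at most $s$ leaves. We call $s$ the *width*. Nested Benders decomposition and the scaled cuts of [24] have width one.

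Our contributions are the following.

- We give a stagewise independent inventory problem without local variables, with two outcomes per stage and an even capacity $N$, for which every certificate of width one for a positive lower bound has at least $(N/e)^{T-1}$ steps. For $N=4$, at least $1.23^{T-1}-1$ cuts of width one are needed even if cuts are shared as in SDDP, whereas $25(T-1)$ shared non-convex cuts solve the problem.

- We determine the exact exponent. For fixed $d$, $T$ and $s$, a suitable fixed scenario tree, and states in $\{0,\dots,N\}^d$, the worst-case size of a shortest certificate is $\Theta(N^{d(T-1)})$. For states in $[0,1]^d$, $1$-Lipschitz stage costs and accuracy $\epsilon\to0$, it is $\Theta(\epsilon^{-d(T-1)})$. With non-convex cuts the exponent $d$ suffices in both cases [26].

- We determine the value of partial binarization for scalar states. If each node receives $\kappa\le\log_2N$ additional binary and any number of additional continuous state variables, then the worst case on a suitable fixed tree becomes $\Theta((N/2^\kappa)^{T-1})$. At width one, exponentially many shared cuts may still be needed when $\kappa\le\log_2N-5$.

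- We prove a lower bound on the number of disjoint convex sets needed to separate residue classes in a grid. All lower bounds above follow from it.

Our results differ from earlier lower bounds as follows. Those of Zhang and Sun [26] concern specific multistage algorithms and are polynomial in $T$ for fixed $d$. For deterministic problems, lower bounds on branch-and-bound and branch-and-cut are given in [3, 8, 11, 14, 17], and Dey and Shah [12] obtain one for lot-sizing, which dynamic programming solves efficiently. These bounds concern specific families of cuts or disjunctions, whereas our steps may use any inequality that is valid for a mixed-integer relaxation. Dash et al. [9] compare the strength of binarization schemes. To our knowledge, no earlier published work gives a lower bound exponential in $T$, in fixed state dimension, for all linear Benders cuts.

We borrow several ideas. Linear certificates are modelled on stabbing planes proofs [4], and our inventory problem is a tree version of the parity example of Jeroslow [17]. The distinction between partitions and covers comes from communication complexity [18]. Our explicit bounds for growing $T$ use the sumset inequality of Gonçalves and Radchenko [15]; for $N=4$ the earlier special case of Becker et al. [5] suffices. The exact exponents need only a compression argument in the style of [7, 16], which we give in full.

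Section 2 defines linear certificates and relates them to scaled cuts. Section 3 treats partitions into convex sets. Section 4 contains the bounds for multistage SMIPs, and Section 5 extends them to additional binary variables. Section 6 concludes. Proofs are collected in the Appendix.

### 1.1 Notation and assumptions

We write $[n]$ for the path from the root to $n$, $x_{[n]}$ for the states on this path, and $L=|\mathcal L|$. A *half-space* is the solution set of one linear inequality, strict or not. For $A\subseteq\mathbb Z^\nu$, the $q$-fold sumset is $A^{(q)}=\{a^1+\dots+a^q:a^1,\dots,a^q\in A\}$. Congruences between vectors hold componentwise.

We assume the following.

(i) All leaves lie in stage $T\ge2$, and $p_n>0$ for all $n\in\mathcal N$.

(ii) The sets $X_n$ and $Y_n$ are compact mixed-integer polyhedral sets.

(iii) The recourse is relatively complete, so that $v_n$ is finite on $X_{a(n)}$.

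## 2 Preliminaries

We define linear certificates in Section 2.1. In Section 2.2 we show how scaled cuts and shared cuts produce them.

### 2.1 Linear certificates

Introduce a variable $\sigma_n$ for the cost incurred at node $n$, and let $z=(x_n,\sigma_n)_{n\in\mathcal N}$. The cost to-go variables of Benders decomposition are linear functions of $z$, defined recursively by

$$\theta_n=\sum_{m\in C(n)}\frac{p_m}{p_n}(\sigma_m+\theta_m),\tag{2}$$

with $\theta_n=0$ at the leaves. The objective is $\eta(z)=\sum_np_n\sigma_n=\sigma_1+\theta_1$. Node $n$ imposes the constraint

$$z\in F_n:=\big\{z:\ x_{a(n)}\in X_{a(n)},\ x_n\in X_n,\ \sigma_n\ge f_n(x_{a(n)},x_n)\big\},$$

and $\eta^*$ is the minimum of $\eta$ over $\bigcap_nF_n$. For $S\subseteq\mathcal L$ we define the relaxation

$$F(S):=\bigcap_{n\in(\mathcal N\setminus\mathcal L)\cup S}F_n\ \cap\bigcap_{\ell\in\mathcal L\setminus S}\operatorname{conv}(F_\ell).$$

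It convexifies the leaves outside $S$ and keeps everything else exact.

**Definition 1.** *Let $s\ge1$. A* linear certificate of width $s$ for $\eta^*>\gamma$ *is a finite rooted tree whose vertices are called* steps*. Each step $j$ has a region $R_j$, a set $S_j\subseteq\mathcal L$ with $|S_j|\le s$, and $k_j\ge0$ half-spaces $H_{j1},\dots,H_{jk_j}$ such that*

$$R_j\cap F(S_j)\subseteq H_{j1}\cup\dots\cup H_{jk_j}.\tag{3}$$

*The region of the root is $\{z:\eta(z)\le\gamma\}$. Step $j$ has $k_j$ children, with regions $R_j\cap H_{ji}$. The* size *of the certificate is its number of steps.*

A step adds a cut if $k_j=1$, branches if $k_j\ge2$, and prunes its region by bound or infeasibility if $k_j=0$. By (3), a feasible point in the region of a step lies in the region of one of its children. The tree is finite, so a certificate indeed proves that $\eta^*>\gamma$.

The definition is generous to the algorithm. The coefficients are unrestricted, each step may use all preceding cuts and branching constraints on its branch, and the work of finding and verifying a step is not counted. Aggregating inequalities is free, since it does not change the region. A globally valid cut that is derived from earlier global cuts can be placed at the top of the tree, and is thus counted once. The essential restriction is that all information kept for later use is linear.

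### 2.2 Scaled cuts and shared cuts

The model of [24] has no local variables. The algorithm there maintains convex polyhedral lower bounds $\varphi_n(x_{[n]},\theta_{[a(n)]})$ of $Q_n$, and uses constants $U_n\ge\sup Q_n$. A scaled cut at $n\notin\mathcal L$ is specified by coefficients $(\alpha_m,\beta_m,\tau_m)$ with $\tau_m\ge0$, $m\in C(n)$, such that

$$c_m^\top x_m+\varphi_m(x_{[m]},\theta_{[n]})\ge\alpha_m-\beta_m^\top(x_{[n]},\theta_{[a(n)]})-\tau_m\theta_n\tag{4}$$

whenever $x_{[m]}$ is feasible for the nodes in $[m]$ and $\varphi_i(x_{[i]},\theta_{[a(i)]})\le\theta_i\le U_i$ for all $i\in[n]$. Adding the cut replaces $\varphi_n$ by the maximum of $\varphi_n$ and

$$\frac{\sum_{m\in C(n)}p_m\big(\alpha_m-\beta_m^\top(x_{[n]},\theta_{[a(n)]})\big)}{p_n+\sum_{m\in C(n)}p_m\tau_m}.\tag{5}$$

Ordinary Benders and Lagrangian cuts are special cases with $\tau_m=0$.

**Proposition 1.** *Suppose that there are no local variables and that $c_n^\top x_n\ge0$ on $X_n$ for all $n$. Start from $\varphi_n\equiv0$ and add scaled cuts at nodes $n_1,\dots,n_J$. If afterwards $\min_{x_1\in X_1}f_1(x_0,x_1)+\varphi_1(x_1)>0$, then there is a linear certificate of width one for $\eta^*>0$ of size $1+\sum_{j=1}^J|C(n_j)|$.*

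Under stagewise independence, SDDP uses one cut at all nodes of a stage. To account for this, we call a collection of at most $L$ cutting steps of width one a *round*. A shared cut for stage $t$ is obtained by averaging cuts for the nodes in stage $t+1$, one for each node, so it takes one round. A cutting plane algorithm that proves $\eta^*>\gamma$ after $J$ rounds yields a certificate of size $M\le JL+1$. Hence

$$J\ge M/L-1.\tag{6}$$

**Example 1.** For comparison, consider a stagewise independent problem with $X_n=\{0,\dots,N\}^d$. For $\Lambda=\max Q_n-\min Q_n$, the non-convex cut

$$\theta_n\ge Q_n(\bar x)-\Lambda\|x_n-\bar x\|_1$$

of [1] is valid on $X_n$ and tight at $\bar x$. One backward pass that adds this cut for every $\bar x$ solves the problem with $(N+1)^d(T-1)$ shared cuts.

## 3 Partitions into convex sets

Each step of a certificate discards a convex set, and these sets can be taken to be disjoint.

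**Lemma 1.** *For every linear certificate for $\eta^*>\gamma$ with steps $1,\dots,M$, there are pairwise disjoint convex sets $P_1,\dots,P_M$, possibly empty, whose union is $\{z:\eta(z)\le\gamma\}$ and which satisfy $P_j\cap F(S_j)=\emptyset$.*

We will construct problems in which each leaf has its own residue class of integer points that violate this leaf only. A set $P_j$ can then meet at most $s$ of these classes. Disjointness is essential here, because in our problems few overlapping convex sets with this property suffice to cover the classes.

The key observation is that a convex set with many points of one class modulo $q$ also contains all averages of $q$ such points. These averages are integer points, and they are much more numerous. A large convex set therefore occupies room that the other sets need. The next lemma quantifies the number of averages.

**Lemma 2.** *Let $q\ge2$ and $\mu,\nu\ge1$ be integers, and let $A\subseteq\{0,\dots,\mu\}^\nu$. Then,*

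*(i) (Gonçalves and Radchenko [15]) $|A^{(q)}|\ge|A|^\pi$, where $\pi=\log(q\mu+1)/\log(\mu+1)$, and*

*(ii) $|A^{(q)}|\ge q^{\nu-k+1}\Big(|A|-\binom\nu k(\mu+1)^{\nu-k}\Big)$ for every $k=1,\dots,\nu$.*

**Theorem 1.** *Let $q\ge2$ and $\mu,\nu,L,s\ge1$ be integers, $N=q\mu$, and $G=\{0,\dots,N\}^\nu$. Let $r^1,\dots,r^L\in\{0,\dots,q-1\}^\nu$ have at most $\omega$ non-zero entries each, and define*

$$G_\ell=\{u\in G:u\equiv r^\ell \bmod q\},\qquad \lambda=\frac Ls\Big(\frac{\mu}{\mu+1}\Big)^{\omega}.$$

*Suppose that $M$ pairwise disjoint convex sets cover $G_1\cup\dots\cup G_L$, and that each of them meets $G_\ell$ for at most $s$ indices $\ell$. Then,*

*(i) $M\ge\lambda^\rho$, where $\rho=\log(N+1)\big/\log\frac{N+1}{\mu+1}$,*

*(ii) $M\ge e^{-\omega}N^{\log_q(L/s)}$, and*

*(iii) $M\ge(\lambda-q^{k-1})(\mu+1)^k\big/\binom\nu k$ for every $k=1,\dots,\nu$.*

Parts (i) and (ii) do not depend on $\nu$. This matters because $\nu$ will be exponential in $T$. Part (iii) does depend on $\nu$, but it rounds the exponent $\log_q(L/s)$ up to an integer.

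Combining Lemma 1 and Theorem 1 gives the criterion that we use below.

**Proposition 2.** *Consider a multistage SMIP and classes $G_\ell$ as in Theorem 1, indexed by its leaves. Suppose that an affine map $\zeta$ from $\mathbb R^\nu$ to the $z$-space satisfies $\eta(\zeta(u))=0$ for all $u$, and*

$$\zeta(u)\in\operatorname{conv}(F_\ell)\cap\bigcap_{n\ne\ell}F_n\qquad\forall\,\ell\in\mathcal L,\ u\in G_\ell.\tag{7}$$

*Then the size $M$ of every linear certificate of width $s$ for $\eta^*>\gamma$, with $\gamma\ge0$, satisfies (i)–(iii) of Theorem 1.*

## 4 Linear certificates for multistage SMIPs

Section 4.1 treats a problem without local variables, to which the algorithm of [24] applies directly. Sections 4.2 and 4.3 give the exact exponents for integer and continuous states.

### 4.1 An inventory problem

**Example 2.** An item is stored at two sites, each with even capacity $N\ge2$. In every stage, pairs of items can be obtained or returned for free, one single item can be scrapped at unit cost, and the stock is divided over the sites. Demand then empties one site, each with probability $1/2$. The initial stock is one item, and no stock may remain at the end.

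Formally, the tree is binary, and $\xi_n\in\{1,2\}$ denotes the site whose stock is carried into node $n$. The opening stock is $o_1=1$ at the root and $o_n=u_{a(n),\xi_n}$ elsewhere. The decisions $x_n=(u_{n1},u_{n2},g_n,\chi_n)$ lie in

$$X_n=\{0,\dots,N\}^2\times\{-N,\dots,N\}\times\{0,1\},$$

where in addition $u_{n1}=u_{n2}=0$ at the leaves. The cost at node $n$ is $\chi_n$, and the only constraint is

$$u_{n1}+u_{n2}+\chi_n=o_n+2g_n.\tag{8}$$

If the opening stock is odd and nothing is scrapped, then one child has an odd opening stock. So an item must be scrapped somewhere, and it is optimal to do so at a single leaf. Hence $\eta^*=2^{1-T}$.

**Theorem 2.** *In Example 2, every linear certificate of width $s$ for $\eta^*>\gamma$, with $\gamma\ge0$, has size at least*

$$e^{-(T-1)}N^{\,T-1-\log_2s}.$$

*For $N=4$ and $s=1$, its size is at least $2.47^{\,T-1}$.*

**Corollary 1.** *To obtain any positive lower bound in Example 2,*

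*(i) at least $\frac12\big((N/e)^{T-1}-1\big)$ scaled cuts must be added to $\varphi_n\equiv0$, whatever their selection and order, and*

*(ii) every cutting plane algorithm of width one needs at least $(N/2e)^{T-1}-1$ rounds, and at least $1.23^{\,T-1}-1$ rounds if $N=4$.*

In this problem $Q_n$ depends only on the stage and the two stock levels. For $N=4$, the method of Example 1 therefore needs just $25(T-1)$ shared non-convex cuts.

**Remark 1.** Since Example 2 has no local variables, Theorem 2 also applies to branch-and-cut on the deterministic equivalent. It covers every split cut and split branching whose disjunction contains last-stage variables of at most $s$ scenarios. Some limit on the width is necessary. Summing (8) over all nodes gives $\sum_n\chi_n=1+2\sum_ng_n$, so the single cut $\sum_n\chi_n\ge1$, of width $L$, closes the gap.

### 4.2 Integer states

To obtain the largest exponent, we let the residue of the state select one of many children.

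**Example 3.** Let $d\ge1$ and $q\ge3$, and let $N$ be a positive multiple of $q$. Every non-leaf node has $q^d-1$ equally likely children $m$, labelled by the non-zero vectors $\xi_m\in\{0,\dots,q-1\}^d$. We take $X_n=\{0,\dots,N\}^d$ at non-leaf nodes, $X_n=\{0\}$ at leaves, and $x_0=\xi_1=0$. The stage costs are

$$f_n(x_{a(n)},x_n)=\begin{cases}1,&\text{if }x_{a(n)}\equiv\xi_n\text{ and }x_n\equiv0\pmod q,\\0,&\text{otherwise.}\end{cases}$$

Indeed, $f_n$ is the minimum of $\chi\in\{0,1\}$ subject to

$$x_{a(n)}-qg-y=\xi_n,\qquad x_n-qg'-y'=0,\qquad\chi+\sum_{i=1}^d(y_i+y_i')\ge1,\tag{9}$$

with local variables $y,y'\in\{0,\dots,q-1\}^d$ and $g,g'\in\{-1,\dots,N/q\}^d$. The uncertainty is stagewise independent and appears only in the right-hand side.

We say that node $n$ is *called* if $x_{a(n)}\equiv\xi_n$. The root is always called. A called node either pays one unit or calls exactly one of its children, and a called leaf must pay. Hence $\eta^*=1/L$, where $L=(q^d-1)^{T-1}$.

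**Theorem 3.** *In Example 3, let $M$ be the size of a linear certificate of width $s$ for $\eta^*>\gamma$, with $\gamma\ge0$. Then,*

*(i) $M\ge e^{-d(T-1)}N^{(T-1)\log_q(q^d-1)-\log_qs}$, and*

*(ii) if $q\ge T+s$, then $M\ge c\,N^{d(T-1)}$, where $c>0$ depends only on $d,T,q,s$.*

A matching upper bound follows by branching on the states along each path.

**Theorem 4.** *Suppose that $X_n=\{0,\dots,N\}^d$ for all $n\notin\mathcal L$. Then for every $\gamma<\eta^*$ there is a linear certificate of width one for $\eta^*>\gamma$ of size at most $2|\mathcal N|(N+1)^{d(T-1)}$.*

The tree in Theorem 3 does not depend on $N$. For $q\ge T+s$, the worst case on this tree is thus $\Theta(N^{d(T-1)})$. The exponent is the dimension of a complete history of states, although every value function depends on the last state only.

### 4.3 Continuous states

The same exponent governs the dependence on the accuracy. Here Lipschitz continuity of $f_n$ refers to the maximum norm on $X_{a(n)}\times X_n$.

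**Theorem 5.** *Consider multistage SMIPs with $X_n=[0,1]^d$ for all $n\notin\mathcal L$ and finite, $1$-Lipschitz stage costs.*

*(i) For all $d,T,s$ there are a scenario tree and constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is a stagewise independent problem on this tree for which every linear certificate of width $s$ with $\gamma=\eta^*-\epsilon$ has size at least $c\,\epsilon^{-d(T-1)}$.*

*(ii) For every such problem and every $\epsilon>0$, there is a linear certificate of width one with $\gamma=\eta^*-\epsilon$ of size at most $2|\mathcal N|\lceil T/\epsilon\rceil^{d(T-1)}$.*

## 5 Extended spaces with additional binary variables

The extended spaces used by the algorithm of [24] consist of earlier states and cost to-go variables, so they are already part of the $z$-space. Binarization is different because it introduces new integer variables. We now determine, for scalar states, what each of them is worth.

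**Definition 2.** *A* $K$-piece extension *of $X_n$ is a set*

$$\hat X_n=\big\{(x,w):\ x\in X_n,\ (x,w)\in E_{n1}\cup\dots\cup E_{nK}\big\},$$

*with convex sets $E_{ni}$, whose projection on $x$ equals $X_n$. In a $K$-piece extension of a multistage SMIP, the state of every non-leaf node is replaced by $(x_n,w_n)\in\hat X_n$, and the stage costs are unchanged.*

Certificates for the extended problem may use the variables $w_n$ in all inequalities. Suppose that $w_n$ consists of $\kappa$ binary and any number of continuous variables, linked to $x_n$ by linear constraints. Then we obtain a $2^\kappa$-piece extension. The extension may differ between nodes and may be tailored to the instance.

**Theorem 6.** *Let $d=1$.*

*(i) If $q\ge T+s$, then in every $K$-piece extension of Example 3, every linear certificate of width $s$ for $\eta^*>0$ has size at least $c\,(N/K)^{T-1}$, where $c>0$ depends only on $T,q,s$.*

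*(ii) If $q=3$ and $K\le N/32$, then in every $K$-piece extension of Example 3, every linear certificate of width one for $\eta^*>0$ has size at least $(8/e)^{T-1}$. A cutting plane algorithm of width one needs at least $(4/e)^{T-1}-1$ rounds.*

*(iii) For every integer $\kappa\ge0$, every multistage SMIP with $X_n=\{0,\dots,N\}$, $n\notin\mathcal L$, has an extension with $\kappa$ binary and $2^\kappa$ continuous variables per non-leaf node in which every $\gamma<\eta^*$ has a certificate of width one and size at most $2|\mathcal N|\lceil(N+1)/2^\kappa\rceil^{T-1}$.*

For $2^\kappa\le N$, parts (i) and (iii) give the order $(N/2^\kappa)^{T-1}$ on a fixed tree. This interpolates between the setting of [24], where $\kappa=0$, and that of SDDiP.

Part (ii) shows that almost complete binarization is necessary. With all $\lceil\log_2(N+1)\rceil$ binary digits of the state, one integer L-shaped cut [20] per state and stage solves Example 3 in $(N+1)(T-1)$ rounds. With at most $\log_2N-5$ binary variables, however they are linked to the state, the number of rounds is exponential in $T$.

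## 6 Conclusion and discussion

Linear cuts suffice for convergence in multistage SMIPs [24], but we have shown that they do not retain the efficiency of dynamic programming. At bounded width, the worst-case exponent rises from $d$ to $d(T-1)$. No selection of cuts, order of nodes, or branching rule on linear inequalities avoids this. For scalar states, each additional binary variable per node saves a factor $2^{T-1}$ in the order of the worst-case bound, and additional continuous variables at the nodes do not change that order.

The results have limits. They concern the worst case, and they do not preclude good performance of scaled cuts on particular models. They do not cover algorithms that store non-convex functions or disjunctions for reuse. For instance, the lattice cuts of Qu et al. [23] have one intercept per residue class and represent our examples exactly.

Two questions remain open. First, our upper bounds use branching, so the exponent for pure cutting plane algorithms may be larger. Second, the relative gap in our examples stays at 100% until the stated number of steps is reached, but the optimal value is exponentially small in $T$ compared with the largest stage cost. We do not know whether exponentially many shared cuts are needed when the stage costs are bounded by one and the absolute accuracy is fixed.

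## Appendix

**Proof of Proposition 1.** We build a path of cutting steps, starting from $R=\{z:\eta(z)\le0\}$. On $F(\emptyset)$ all $\sigma_n$ are non-negative. So every $z\in R\cap F(\emptyset)$ has $\sigma_n=\theta_n=0$ for all $n$. In particular $\theta_n\le U_n$, since $Q_n\ge0$. We maintain the invariant

$$\theta_n\ge\varphi_n(x_{[n]},\theta_{[a(n)]})\qquad\forall n\in\mathcal N,\ z\in R\cap F(\emptyset),$$

which holds initially.

Consider a scaled cut at $n$ and a child $m\in C(n)$. Take $S=\{m\}$ if $m$ is a leaf, and $S=\emptyset$ otherwise. For $z\in R\cap F(S)$, the vector $x_{[m]}$ is feasible and $\sigma_m\ge c_m^\top x_m$. Since $F(S)\subseteq F(\emptyset)$, the invariant and (4) give

$$\sigma_m+\theta_m\ge\alpha_m-\beta_m^\top(x_{[n]},\theta_{[a(n)]})-\tau_m\theta_n.$$

Adding this inequality to $R$ is one step of width one. After doing so for all children, we multiply the inequalities by $p_m$ and add them. By (2), $\theta_n$ is at least (5) on the new region, so the invariant is preserved.

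At the end, any $z\in R\cap F(\emptyset)$ would satisfy $\eta(z)\ge f_1(x_0,x_1)+\varphi_1(x_1)>0$. So this set is empty, and one pruning step completes the certificate. □

**Proof of Lemma 1.** We define convex sets $R'_j\subseteq R_j$ from the root downwards. At the root, $R'_j=R_j$. The $i$-th child of step $j$ receives the set

$$(R'_j\cap H_{ji})\setminus(H_{j1}\cup\dots\cup H_{j,i-1}),$$

and we put $P_j=R'_j\setminus(H_{j1}\cup\dots\cup H_{jk_j})$. These sets are convex because the complement of a half-space is a half-space. The set $R'_j$ is the disjoint union of $P_j$ and the sets of its children. Since the tree is finite, the sets $P_j$ partition the root region. Finally, $P_j\cap F(S_j)=\emptyset$ by (3). □

**Proof of Lemma 2.** By [15, Corollary 2], all sets $A_1,\dots,A_q\subseteq\{0,\dots,\mu\}^\nu$ satisfy

$$|A_1+\dots+A_q|\ge(|A_1|\cdots|A_q|)^{\pi/q}.$$

Taking $A_i=A$ gives (i). The case $q=\mu=2$ is [5, Theorem 1.1].

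For (ii), fix a coordinate direction, and let $A_y\subseteq\mathbb Z$ be the fibre of $A$ above $y\in\mathbb Z^{\nu-1}$. *Compressing* $A$ in this direction replaces each non-empty $A_y$ by $\{0,\dots,|A_y|-1\}$. This preserves $|A|$ and keeps $A$ inside $\{0,\dots,\mu\}^\nu$.

The fibre of $A^{(q)}$ above $y$ is the union of the sums $A_{y^1}+\dots+A_{y^q}$ of non-empty fibres with $y^1+\dots+y^q=y$. Such a sum of sets of integers has at least $\sum_i|A_{y^i}|-q+1$ elements. After compression it is an initial segment of $\mathbb Z_+$ with exactly that many elements, so the union is the largest of these segments. Hence compression does not increase $|A^{(q)}|$.

A compression that changes $A$ decreases the sum of all coordinates of its points. After finitely many compressions we may therefore assume that $A$ is down-closed in $\mathbb Z^\nu_+$.

Let $a\in A$, and let $b\in\mathbb Z_+^\nu$ satisfy $\lceil b/q\rceil=a$. Then $b\le qa$, so $b$ is a sum of $q$ integer vectors between $0$ and $a$, and thus $b\in A^{(q)}$. If $a$ has $i$ non-zero entries, there are $q^i$ such vectors $b$, and different $a$ give different $b$. At most $\binom\nu k(\mu+1)^{\nu-k}$ points of $A$ have $k$ or more zero entries. Every other point contributes at least $q^{\nu-k+1}$ vectors, which proves (ii). □

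**Proof of Theorem 1.** Denote the convex sets by $P_1,\dots,P_M$, and define

$$A_{j\ell}=\{a\in\mathbb Z^\nu:r^\ell+qa\in P_j\cap G\}\subseteq\{0,\dots,\mu\}^\nu,\qquad\delta_j=\max_\ell\frac{|A_{j\ell}|}{(\mu+1)^\nu}.$$

A coordinate of a point of $G_\ell$ has $\mu+1$ possible values if the corresponding entry of $r^\ell$ is zero, and $\mu$ values otherwise. Hence

$$\sum_j|A_{j\ell}|=|G_\ell|\ge(\mu+1)^\nu\Big(\frac\mu{\mu+1}\Big)^\omega.$$

For each $j$, at most $s$ of the sets $A_{j\ell}$ are non-empty. Summing over $\ell$ therefore gives

$$\sum_{j=1}^M\delta_j\ge\lambda.\tag{10}$$

If $a^1,\dots,a^q\in A_{j\ell}$, then the average of the points $r^\ell+qa^i$ is the integer point $r^\ell+a^1+\dots+a^q$. By convexity it lies in $P_j\cap G$. Using also that the sets $P_j$ are disjoint, we obtain

$$|A_{j\ell}^{(q)}|\le|P_j\cap G|\quad\forall j,\ell,\qquad\qquad\sum_{j=1}^M|P_j\cap G|\le(q\mu+1)^\nu.\tag{11}$$

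To prove (i), note that $(\mu+1)^\pi=q\mu+1$. Lemma 2 (i) and (11) thus give $\sum_j\delta_j^\pi\le1$. By (10) and Hölder's inequality, $\lambda\le M^{1-1/\pi}$. This is (i), since $\rho=\pi/(\pi-1)$.

For (ii), we have $(N+1)/(\mu+1)\le q$, so $\rho\ge\log_qN$. It follows that $M\ge\lambda^{\log_qN}$, by (i) if $\lambda\ge1$ and by $M\ge1$ otherwise. Moreover, $q\mu\le q^\mu$ gives $\log_qN\le\mu$. Hence

$$M\ge(L/s)^{\log_qN}(1+1/\mu)^{-\omega\mu}\ge e^{-\omega}N^{\log_q(L/s)}.$$

For (iii), Lemma 2 (ii) and (11) yield

$$\delta_j\le q^{k-1}\frac{|P_j\cap G|}{(q\mu+q)^\nu}+\binom\nu k(\mu+1)^{-k}.$$

Summing over $j$ and using (10) and (11), we find $\lambda\le q^{k-1}+M\binom\nu k(\mu+1)^{-k}$. □

**Proof of Proposition 2.** Take the sets $P_j$ from Lemma 1. Their preimages under $\zeta$ are convex and pairwise disjoint. They cover $\mathbb R^\nu$, since $\eta(\zeta(u))=0\le\gamma$. If $u\in G_\ell$ and $\ell\notin S_j$, then (7) gives $\zeta(u)\in F(S_j)$, and hence $\zeta(u)\notin P_j$. So $\zeta^{-1}(P_j)$ meets $G_\ell$ only for $\ell\in S_j$, and Theorem 1 applies. □

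**Proof of Theorem 2.** Let $u\in\mathbb R^\nu$ collect the stock levels of all non-leaf nodes. Define $\zeta(u)$ by using these stock levels, zero stock at the leaves, and

$$g_n=\tfrac12(u_{n1}+u_{n2}-o_n),\qquad\chi_n=\sigma_n=0\qquad\forall n\in\mathcal N.$$

This map is affine, satisfies (8) at every node, and has $\eta(\zeta(u))=0$.

Take $q=2$. For a leaf $\ell$, let $r^\ell$ have entry $1$ in the positions $(a(m),\xi_m)$ with $m\in[\ell]\setminus\{1\}$, and entry $0$ elsewhere. Thus $\omega=T-1$ and $L=2^{T-1}$.

Let $u\in G_\ell$. Then $o_n$ is odd exactly when $n\in[\ell]$, and $u_{n1}+u_{n2}$ is odd exactly when $n\in[\ell]\setminus\{\ell\}$. So $g_n$ is an integer for every $n\ne\ell$. As $|g_n|\le N$, we conclude that $\zeta(u)\in F_n$ for all $n\ne\ell$.

Next, change $u_{a(\ell),\xi_\ell}$ by $\pm1$ and $g_\ell$ by $\mp\frac12$, leaving all other coordinates of $\zeta(u)$ unchanged. The stock level was odd and $N$ is even, so it stays in $\{0,\dots,N\}$. The variable $g_\ell$ becomes an integer in $[-N/2,0]$, and (8) still holds at $\ell$. Both resulting points lie in $F_\ell$, and their midpoint is $\zeta(u)$. This proves (7).

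The first claim now follows from Proposition 2 and Theorem 1 (ii). For $N=4$ and $s=1$ we have $\lambda=(4/3)^{T-1}$ and $\rho=\log5/\log(5/3)>3.15$. Since $(4/3)^{3.15}>2.47$, the second claim follows from Theorem 1 (i). □

**Proof of Corollary 1.** By Proposition 1, $J$ scaled cuts that yield a positive bound give a certificate of width one and size $2J+1$. So (i) follows from Theorem 2. Part (ii) follows from Theorem 2 and (6), with $L=2^{T-1}$. □

**Proof of Theorem 3.** Let $u\in\mathbb R^\nu$, with $\nu=d|\mathcal N\setminus\mathcal L|$, collect the states of the non-leaf nodes. Let $\zeta(u)$ consist of these states, state $0$ at the leaves, and $\sigma_n=0$ for all $n$.

For a leaf $\ell$, let the block of $r^\ell$ that belongs to node $a(m)$ equal $\xi_m$, for each $m\in[\ell]\setminus\{1\}$. All other blocks are zero. Writing $k=d(T-1)$, we may take $\omega=k$, and we have $k\le\nu$.

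Let $u\in G_\ell$. Every node in $[\ell]$ is called. A node $n\notin[\ell]$ is not called, because the residue of $x_{a(n)}$ is either zero or the label of a sibling of $n$. The non-leaf nodes in $[\ell]$ have states with non-zero residue. Hence all nodes other than $\ell$ have zero cost, and $\zeta(u)\in F_n$ for $n\ne\ell$.

Furthermore, $x_{a(\ell)}$ is a convex combination of the vertices of $[0,N]^d$. These vertices have residue zero, so $f_\ell$ vanishes at each of them. Thus $\zeta(u)\in\operatorname{conv}(F_\ell)$, and (7) holds. Part (i) follows from Proposition 2 and Theorem 1 (ii).

For (ii), Bernoulli's inequality and $q\ge T+s$ give

$$L=q^k(1-q^{-d})^{T-1}\ge q^{k-1}(q-T+1)\ge(s+1)q^{k-1}.$$

Suppose that $\mu=N/q\ge4sk$. Then $(\mu/(\mu+1))^k\ge1-1/(4s)$, and so

$$\lambda\ge\Big(1+\frac1s\Big)\Big(1-\frac1{4s}\Big)q^{k-1}\ge\Big(1+\frac1{2s}\Big)q^{k-1}.$$

Theorem 1 (iii) now yields

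$$M\ge\frac{q^{k-1}(\mu+1)^k}{2s\binom\nu k}\ge\frac{N^k}{2sq\binom\nu k}.$$

If instead $\mu<4sk$, then $M\ge1\ge(N/(4skq))^k$. Since $\nu$ depends only on $d$, $T$ and $q$, this proves (ii). □

The three upper bounds follow from one enumeration lemma. We say that a step *uses node $n$* if (3) holds with $F_n$ in place of $F(S_j)$. Such a step has width one.

**Lemma 3.** *For each $n\notin\mathcal L$, let $X_n^1,\dots,X_n^\Delta$ be subsets of $X_n$, called cells. Suppose that $\Delta-1$ branching steps using node $n$ split any region into $\Delta$ regions, such that in the $i$-th region $x_n\in X_n$ implies $x_n\in X_n^i$. For $n=0$ and for $n\in\mathcal L$, let $X_n^1=X_n$ be the only cell. Suppose that affine functions $\underline v_n^i$ satisfy*

$$f_n(x,x')+\sum_{m\in C(n)}\frac{p_m}{p_n}\underline v_m^{i'}(x')\ge\underline v_n^i(x)\qquad\forall x\in X_{a(n)}^i,\ x'\in X_n^{i'},\tag{12}$$

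*for all $n\in\mathcal N$, all cells $i$ of $a(n)$, and all cells $i'$ of $n$. Then every $\gamma<\underline v_1^1(x_0)$ has a certificate of width one and size at most $2|\mathcal N|\Delta^{T-1}$.*

**Proof of Lemma 3.** Say that a region has *type $(n,i)$* if all its points satisfy

$$\sigma_n+\theta_n<\underline v_n^i(x_{a(n)}),\qquad\text{and}\qquad x_{a(n)}\in X_{a(n)}\Rightarrow x_{a(n)}\in X_{a(n)}^i.$$

Let $\mathcal N_n$ be the subtree rooted at $n$. We show by backward induction that a region of type $(n,i)$ can be closed with at most $M_n-1$ steps, where $M_n=2|\mathcal N_n|\Delta^{T-t_n}$. The lemma follows because the root region has type $(1,1)$.

If $n$ is a leaf, then the region misses $F_n$ by (12), and one pruning step suffices.

Otherwise, split the region according to the cells of $n$, and consider the region of cell $i'$. For each child $m$ in turn, branch on whether

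$$\sigma_m+\theta_m\ge\underline v_m^{i'}(x_n)$$

holds. The branch in which it fails has type $(m,i')$ and is closed with at most $M_m-1$ steps. In the remaining region all these inequalities hold. By (2) and (12), a point of $F_n$ in this region would satisfy $\sigma_n+\theta_n\ge\underline v_n^i(x_{a(n)})$, contrary to the type. So one step prunes it. The total number of steps is at most

$$\Delta-1+\Delta\Big(1+\sum_{m\in C(n)}M_m\Big)=2\Delta+2(|\mathcal N_n|-1)\Delta^{T-t_n}-1\le M_n-1.\qquad\square$$

**Proof of Theorem 4.** Take the $\Delta=(N+1)^d$ points of $X_n$ as cells. They can be separated by $\Delta-1$ variable branchings. For a cell $\{\bar x^i\}$ of $a(n)$, let $\underline v_n^i$ be the constant $v_n(\bar x^i)$. Then (12) holds by the definition of $v_n$, and $\underline v_1^1=\eta^*$. Lemma 3 gives the result. □

**Proof of Theorem 5.** For (i), take the tree of Example 3 with $q=T+s$. Put $\epsilon_0=1/(2qL)$ and $N=q\lfloor1/(2qL\epsilon)\rfloor$, so that

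$$\frac1{4L\epsilon}\le N\le\frac1{2L\epsilon}.$$

Let $\Gamma_n$ be the set of all points $(x,x')/N$, where $(x,x')$ is a pair of states with zero cost at node $n$ in Example 3. This set is non-empty. Use the state sets $[0,1]^d$ at non-leaf nodes and $\{0\}$ at leaves, and let the new stage cost be the distance to $\Gamma_n$ in the maximum norm.

This cost is $1$-Lipschitz. It is also a mixed-integer value function: make the integer pair local, impose (9) on it with $\chi=0$, and minimize a continuous variable in $[0,1]$ that bounds the distance.

Suppose that some solution had cost below $1/(2N)$ at every node. Rounding each state to the nearest point of $\frac1N\mathbb Z^d$ would then give a pair in $\Gamma_n$ at every node. This would be a solution of cost zero in Example 3, which is impossible. Since $p_n\ge1/L$, it follows that $\eta^*\ge1/(2NL)\ge\epsilon$, and thus $\gamma\ge0$.

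The map $u\mapsto\zeta(u/N)$, with $\zeta$ and $r^\ell$ from the proof of Theorem 3, satisfies (7) by the same argument as there. The calculation in that proof gives size at least $cN^{d(T-1)}\ge c(4L\epsilon)^{-d(T-1)}$.

For (ii), let $B=\lceil T/\epsilon\rceil$. Divide $[0,1]^d$ into $\Delta=B^d$ closed cubes of side $1/B$, using $\Delta-1$ branchings. Let $\bar x^i$ be the centre of cell $i$ of $a(n)$, with $\bar x^1=x_0$ if $n=1$, and define the constants

$$\underline v_n^i=v_n(\bar x^i)-\frac{T-t_n+1}{2B}.$$

Move $x$ to the centre of its cell, and do the same for $x'$ if $n\notin\mathcal L$. This changes $f_n(x,x')$ by at most $1/(2B)$, so (12) follows from the definition of $v_n$. Since $\underline v_1^1=\eta^*-T/(2B)>\eta^*-\epsilon$, Lemma 3 applies. □

**Proof of Theorem 6.** Put

$$\mu'=\Big\lfloor\frac{N+1}{qK}\Big\rfloor-1,\qquad N'=q\mu',$$

and suppose for now that $\mu'\ge1$. Fix a non-leaf node $n$. The projection of some piece $E_{ni}$ contains at least $(N+1)/K\ge N'+q$ of the integers $0,\dots,N$. By convexity these integers are consecutive. They therefore include $b_n,\dots,b_n+N'$ for some multiple $b_n$ of $q$.

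Choose points of $E_{ni}$ above $b_n$ and above $b_n+N'$. The line through them is the graph of an affine map $w_n(\cdot)$. By convexity, $(x,w_n(x))\in\hat X_n$ for all $x\in\{b_n,\dots,b_n+N'\}$.

Let $\zeta(u)$ have state $(b_n+u_n,w_n(b_n+u_n))$ at each non-leaf node $n$, state $0$ at the leaves, and zero cost variables. Use the grid $\{0,\dots,N'\}^\nu$ and the residues $r^\ell$ from the proof of Theorem 3. The shifts $b_n$ preserve residues, so $\zeta(u)\in F_n$ for all $u\in G_\ell$ and $n\ne\ell$. The extended state of $a(\ell)$ lies between the two chosen points, at both of which $f_\ell$ vanishes. Hence (7) holds, and both bounds of Theorem 3 are valid with $N'$ in place of $N$.

To prove (i), suppose first that $N/K\ge4q$. Then $\mu'\ge1$ and $N'\ge N/K-2q\ge N/(2K)$, which gives the claim. Otherwise the size is at least $1\ge(N/(4qK))^{T-1}$.

In (ii) we have $\mu'\ge\lfloor32/3\rfloor-1=9$, so $N'\ge27$. The size is thus at least

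$$e^{-(T-1)}\,27^{(T-1)\log_32}=(8/e)^{T-1}.$$

The bound on the number of rounds follows from (6), with $L=2^{T-1}$.

For (iii), let $B=\lceil(N+1)/2^\kappa\rceil$, and let $\operatorname{bin}(h)\in\{0,1\}^\kappa$ be the binary expansion of $h\in\{0,\dots,2^\kappa-1\}$. At each non-leaf node, add a binary vector $\beta\in\{0,1\}^\kappa$ and continuous variables $\psi_h\ge0$, subject to

$$\sum_h\psi_h=1,\qquad\sum_h\psi_h\operatorname{bin}(h)=\beta,\qquad0\le x-B\sum_hh\psi_h\le B-1.$$

Since $\beta$ is a vertex of the unit cube, $\psi$ is a unit vector. The last constraint forces its index to be $h=\lfloor x/B\rfloor$. Every $x\in\{0,\dots,N\}$ has such a lift.

The linear function $x-B\sum_hh\psi_h$ takes values $i\in\{0,\dots,B-1\}$ on $\hat X_n$. Its level sets form $\Delta=B$ cells, which $B-1$ branchings separate. For a child $m$ of $n$, define

$$\underline v_m^i(x,\beta,\psi)=\sum_{h:\,Bh+i\le N}v_m(Bh+i)\,\psi_h,$$

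and let $\underline v_1^1=\eta^*$. Each function $\underline v_m^i$ is affine and equals $v_m(x)$ on cell $i$. Hence (12) holds, and Lemma 3 completes the proof. □
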